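# Learning a Stackelberg Leader's Incentives Can Take Exponentially Many Queries When Lies Are Limited

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Deng, Gan, and Li showed that a follower who may report arbitrary payoffs can learn to manipulate a Stackelberg leader with polynomially many equilibrium queries. We show that this fails when every report, including those used as queries, must agree with the follower's true *ordinal* preferences.

Consider $m\times n$ games whose leader payoffs are integers of magnitude at most $2^B$, where $d=\min\{m,n\}\ge12$ and $B\ge32\log_2 d$. We construct games in which a follower who knows the leader's payoffs obtains utility at least $1-1/d$ by a small, order-preserving lie. Without that knowledge, he needs $2^{\Omega(dB)}$ queries to obtain more than $1/d$ with constant probability. Conversely, under *any* restriction on reports, $2^{O(d(B+\log mn))}$ queries determine the equilibria of every admissible report. Hence the exponent is optimal up to a constant factor when $B\ge32\log_2(mn)$.

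We also study reports within a fixed distance $r>0$ of true payoffs in $[0,1]$. For $B$ large enough in terms of $r$, the same worst-case lower bound holds for manipulation if $r<1/4$, and for learning the inducible equilibria if $r<1/2$. The threshold $1/2$ is sharp.

## 1 Introduction

A leader who tailors her commitment to a follower's reported payoffs invites him to misreport them. If he knows her payoffs, he can compute an optimal misreport efficiently [Birmpas et al., 2021]. Keeping her payoffs secret does not stop him. Chen et al. [2025] showed that he can learn what he needs by presenting polynomially many fictitious follower types and examining her commitments.

That result lets the learner submit any payoff matrix. In applications, the leader usually knows something about her followers. A platform may know how much money a user receives in each outcome, and that users prefer more money, without knowing their attitudes to risk. It may also have rough estimates of their payoffs. In either case it can reject reports that contradict what it knows.

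Such screening plainly removes some manipulations. It is less clear whether it protects against the ones that remain:

> *If a profitable manipulation is consistent with everything the leader knows, can the follower find it with polynomially many queries that are also consistent with what she knows?*

### 1.1 Main Result

The answer is no, and we determine the worst-case number of queries up to a constant factor in the exponent. Let $d=\min\{m,n\}\ge12$, let the leader's payoffs be integers of magnitude at most $2^B$ with $B\ge32\log d$, and put $\varepsilon=2^{-B/32}$. The follower's true payoffs lie in $[0,1]$.

- **Known rankings (Theorem 5.1).** Suppose that reports must rank the follower's actions truthfully against each pure action of the leader. In some games an informed follower obtains $1-\varepsilon$, while an uninformed one needs $2^{\Omega(dB)}$ queries to exceed $\varepsilon$. Learning which equilibria are inducible is equally hard. The bound is exponential in $B$ already for $12\times12$ games.

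- **Bounded lies (Theorem 5.2).** Suppose that each reported payoff must be within $r$ of the truth, where $\varepsilon\le r\le1/2-\varepsilon$. Learning the inducible equilibria again takes $2^{\Omega(dB)}$ queries in the worst case. In the hard games, an informed follower obtains $1-2r-\varepsilon$, while exceeding $2r+\varepsilon$ takes $2^{\Omega(dB)}$ queries. For $r>1/2$, the algorithm of Chen et al. applies.

- **No restriction is substantially worse (Theorem 4.1).** For every set of admissible reports, $2^{O(d(B+\log mn))}$ queries reveal the equilibria of all of them. This bound counts queries only, not running time.

The lower bounds hold for randomized learners with unlimited computation. The leader optimizes exactly, and each query may reveal all equilibria together with her optimal value.

### 1.2 Technique Overview

The leader holds a secret integer vector $\theta$, which affects her payoffs against a single follower action $\star$. We arrange that each admissible report brings $\star$ into equilibrium for at most one secret. There are three ingredients.

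- First, we make each report encode a probability vector $\mathbf y$. Action $\star$ is attractive to the leader only if $\mathbf y$ is very close to the normalized secret in $\chi^2$-divergence. This condition is strictly convex, so the number of distinguishable secrets grows with the payoff precision as well as with the dimension.

- Second, we obtain the necessary numerical constraints from the leader's own optimization. A ranking says nothing about the sizes of payoff differences. We therefore add *guard* actions. If a report violates a desired numerical constraint, some guard becomes a best response at a point where it pays the leader more than $\star$ ever could. She then chooses an equilibrium that is independent of $\theta$.

- Third, the constraints need exact zeros, which a strict ranking cannot prescribe. We rank each such entry above $\star$ and below the guards. Replacing it by zero is then valid both for locating the best-response region of $\star$ and for proving that a guard is triggered.

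### 1.3 Related Work

**Imitative Deception.** Gan et al. [2019b] introduced deception by imitating another follower type, and Birmpas et al. [2021] solved the unrestricted problem for bimatrix games with known payoffs. In security games, Gan et al. [2019a] characterized optimal reports, and Nguyen and Xu [2019] considered reports confined to a neighborhood of the truth. Our bounded-lie model is the bimatrix version of the latter. Restricting reports according to the true type goes back to partial verification in mechanism design [Green and Laffont, 1986]. The closest work is that of Chen et al. [2025], whose oracle and learning goals we adopt. We know of no earlier query lower bound for their problem under restricted reports.

**Lower Bounds for Learning to Commit.** Exponential bounds are known when the *leader* is the learner. Peng et al. [2019] proved one for best-response queries, and Zhao et al. [2023] proved one for learning with an omniscient follower. Bollini et al. [2026] proved a regret bound exponential in the bit size for Bayesian games of constant size. In those settings the learner chooses the leader's strategy. Ours chooses a whole best-response partition, and the unknown object is a single linear function.

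**Query Learning.** Hiding one of many candidates, so that each query eliminates at most one, is a classical argument [Angluin, 1988]. Our upper bound also uses the standard method of discarding inconsistent hypotheses. The new part is the construction of games in which weak restrictions on reports force such a search.

## 2 Preliminaries

The leader's actions are the rows $[m]$, and the follower's actions are the columns $[n]$. For a matrix $A$ and a vector $\mathbf x$, write $A(\mathbf x,j)=\sum_i x_iA(i,j)$. We identify a row with the corresponding vertex of the simplex $\Delta_m$. For $\mathbf z\ge0$, the sum of its coordinates is $|\mathbf z|$. Logarithms are to base 2, and $d=\min\{m,n\}$.

The leader's matrix $u^L$ belongs to $\mathcal U_B$, the set of integer $m\times n$ matrices with entries in $[-2^B,2^B]$. The follower's true matrix is $u^F\in[0,1]^{m\times n}$. A *report* is a matrix $F\in\mathbb R^{m\times n}$, and
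$$\mathrm{BR}_F(\mathbf x)=\operatorname*{argmax}_{j\in[n]}F(\mathbf x,j).$$

**Definition 1 (SSE).** A profile $(\mathbf x,j)\in\Delta_m\times[n]$ is *feasible* for $F$ if $j\in\mathrm{BR}_F(\mathbf x)$. The feasible profiles that maximize $u^L$ are the *strong Stackelberg equilibria*. They form the set $\mathrm{SSE}(u^L,F)$.

The oracle $\mathcal A_{\rm SSE}$ takes a report $F$ and a profile $s$, and answers whether $s\in\mathrm{SSE}(u^L,F)$. Our point of comparison is the following result.

**Theorem 2.1 (Chen et al. [2025], Theorem 5.4 and Corollary 5.5).** *With unrestricted access to $\mathcal A_{\rm SSE}$, one can compute in polynomial time a matrix $\tilde u^L$ such that $\bigcup_F\mathrm{SSE}(\tilde u^L,F)=\bigcup_F\mathrm{SSE}(u^L,F)$. One can also compute in polynomial time a profile maximizing $u^F$ over this set, together with a report for which it is an SSE.*

## 3 Main Problem: Learning with Admissible Reports

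The learner knows $u^F$, $B$, and a nonempty set $\mathcal F$ of *admissible* reports. Every report he submits, as a query or as his final manipulation, must lie in $\mathcal F$.

**Definition 2 (Report sets).** The *order-preserving* reports and the *$r$-bounded* reports are
$$\begin{aligned}
\mathcal F_{\rm ord}&=\{F: F(i,j)>F(i,j')\iff u^F(i,j)>u^F(i,j')\ \text{ for all } i,j,j'\},\\
\mathcal F_r&=\{F:|F(i,j)-u^F(i,j)|\le r\ \text{ for all } i,j\}.
\end{aligned}$$

**Definition 3 (Equivalences).** A matrix $\tilde u^L$ is *equilibrium-equivalent* to $u^L$ on $\mathcal F$ if $\mathrm{SSE}(\tilde u^L,F)=\mathrm{SSE}(u^L,F)$ for every $F\in\mathcal F$. It is *inducibility-equivalent* on $\mathcal F$ if the weaker condition $\bigcup_{F\in\mathcal F}\mathrm{SSE}(\tilde u^L,F)=\bigcup_{F\in\mathcal F}\mathrm{SSE}(u^L,F)$ holds.

Our upper bound uses $\mathcal A_{\rm SSE}$. Our lower bounds allow a stronger oracle $\mathcal A_{\rm all}$, which on input $F$ returns the whole set $\mathrm{SSE}(u^L,F)$ and the leader's optimal value. They therefore also cover oracles that return an equilibrium drawn uniformly from this set or from its vertices.

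## 4 Warm-up: An Upper Bound for Every Report Set

A learner who holds an equilibrium-equivalent matrix can manipulate exactly as well as one who knows $u^L$. Such a matrix can always be learned, so the only question is the number of queries.

**Theorem 4.1.** *For every $\mathcal F$, there is a deterministic learner that, for every $u^L\in\mathcal U_B$, finds a matrix equilibrium-equivalent to $u^L$ on $\mathcal F$ using at most*
$$n(m+n)^d\,\big(mn\,2^{B+2}\big)^{2d}=2^{O(d(B+\log mn))}$$
*admissible queries to $\mathcal A_{\rm SSE}$.*

Eliminating candidates one at a time would give an exponent of order $mnB$. The saving arises because a vertex of a best-response region uses at most $d$ rows. Each wrong prediction can thus be traced to at most $2d$ entries of the candidate. The proof is in Appendix A.

## 5 Main Theorems and Approach Overview

From now on, assume
$$d\ge12,\qquad B\ge32\log d,\qquad\text{and put}\quad\varepsilon=2^{-B/32},\quad K=2^{dB/480}.\tag{1}$$

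**Definition 4 (Barrier).** The pair $(u^F,\mathcal F)$ has a *$(w^-,w^+)$-barrier* if there is a nonempty family $\mathcal H\subseteq\mathcal U_B$ for which the following hold. Learners may be randomized and make admissible queries to $\mathcal A_{\rm all}$.

- **(a)** Every $u^L\in\mathcal H$ has a *key*: a report $F\in\mathcal F$ with $u^F(s)\ge w^+$ for all $s\in\mathrm{SSE}(u^L,F)$.
- **(b)** Let $u^L$ be uniform in $\mathcal H$, and let a learner make at most $T$ queries and output $F\in\mathcal F$. The probability that some $s\in\mathrm{SSE}(u^L,F)$ has $u^F(s)>w^-$ is at most $(T+1)/K$.
- **(c)** A learner who, for every $u^L\in\mathcal U_B$, outputs a matrix inducibility-equivalent on $\mathcal F$ with probability at least $2/3$ needs at least $K/3$ queries.

Part (a) concerns the follower's worst equilibrium and part (b) his best. The gap therefore does not depend on how the leader chooses among equilibria.

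**Theorem 5.1 (Known rankings).** *Under (1), there is $u^F\in[0,1]^{m\times n}$ with pairwise distinct entries such that $(u^F,\mathcal F_{\rm ord})$ has an $(\varepsilon,1-\varepsilon)$-barrier. The keys order all $mn$ outcomes as $u^F$ does. They differ from $u^F$ only in $\lfloor d/4\rfloor-1$ fixed entries, each by at most $\varepsilon$. The barrier persists for every subset of $\mathcal F_{\rm ord}$ that contains the keys.*

In particular, the theorem covers a follower who can only apply an increasing transformation to his payoffs, that is, misreport his attitude to risk. With $d=12$, it also covers a follower who has just two private payoffs.

**Theorem 5.2 (Bounded lies).** *Under (1), for every $r\in[\varepsilon,1/2-\varepsilon]$, there is $u^F\in[0,1]^{m\times n}$ such that $(u^F,\mathcal F_r)$ has a $(2r+\varepsilon,\,1-2r-\varepsilon)$-barrier.*

In both constructions, the entries of $u^F$ and of the keys have $O(B+\log mn)$ bits, apart from the description of $r$. Combining the theorems with Theorem 4.1 gives the following.

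**Corollary 5.3.** *Let $d\ge12$ and $B\ge32\log(mn)$. For $\mathcal F_{\rm ord}$, and for $\mathcal F_r$ with $\varepsilon\le r\le1/2-\varepsilon$, the worst-case query complexity of achieving either equivalence in Definition 3 is $2^{\Theta(dB)}$.*

The lower bound does not extend to $r>1/2$. In that range, any report $F\ne0$ has the same best responses as the report with entries
$$\tfrac12+(r-\tfrac12)\,F(i,j)\big/\max_{i',j'}|F(i',j')|.$$
The latter lies in $\mathcal F_r$, so Theorem 2.1 applies.

### 5.1 Secrets

Set
$$k=\lfloor d/4\rfloor-1,\qquad N=\lfloor2^{B/16}\rfloor,\qquad M=2N^2+1,\qquad\eta=N^{-4}.$$
We have $1/\varepsilon\ge d\ge4k+4\ge12$ and $N\ge1/(2\varepsilon^2)$. Hence
$$N\ge72,\qquad N\ge k/\varepsilon\ge12k,\qquad3/N\le\varepsilon.$$

The set of *secrets* is $\Theta=\{\theta\in\mathbb Z_{>0}^k:\sum_t\theta_t=N\}$. Since $k-1\ge d/15$,
$$|\Theta|=\binom{N-1}{k-1}\ge(N/k)^{k-1}\ge K.\tag{2}$$

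The next lemma is an instance of the standard bound on total variation distance by $\chi^2$-divergence.

**Lemma 5.4.** *For every $\mathbf y\in\Delta_k$ with positive coordinates, at most one $\theta\in\Theta$ satisfies $\sum_t\theta_t^2/y_t<N^2+1$.*

### 5.2 Locks

Consider leader matrices $(u_\theta)_{\theta\in\Theta}$ that agree outside one column $\star$. Let $v(F)$ be the leader's maximum payoff over the profiles feasible for $F$ that do not use $\star$. Let $S(F)$ be the set of profiles among these that attain it. Neither depends on $\theta$.

We say that $F$ *opens* $\theta$ if $u_\theta(\mathbf x,\star)\ge v(F)$ for some feasible profile $(\mathbf x,\star)$.

**Definition 5 (Lock).** The matrices $u_\theta$ and reports $F_\theta\in\mathcal F$ form a *$(w^-,w^+)$-lock* if:

- **(L1)** For every $F\in\mathcal F$, the set $S(F)$ is nonempty, $v(F)\ge0$, and $u^F\le w^-$ on $S(F)$.
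- **(L2)** Every $F\in\mathcal F$ opens at most one secret.
- **(L3)** For every $\theta$, every $s\in\mathrm{SSE}(u_\theta,F_\theta)$ uses $\star$ and has $u^F(s)\ge w^+$.

**Proposition 5.5.** *A $(w^-,w^+)$-lock whose leader matrices lie in $\mathcal U_B$ yields a $(w^-,w^+)$-barrier with keys $F_\theta$.*

Both statements are proved in Appendix B. The lock conditions survive multiplying all leader payoffs by a common positive number. They also survive replacing $\mathcal F$ by a subset containing the keys. It remains to construct one lock for each theorem.

## 6 Constructing a Lock from Rankings

### 6.1 Actions and Tests

There are three kinds of rows.

- The *core rows* are $h,e,p_1,\dots,p_k,q_1,\dots,q_k$.
- The *signal rows* are $g_0,\dots,g_{2k}$.
- The remaining $m-4k-3\ge1$ rows are *prize rows*. The follower's true payoff is close to the probability of a prize row.

The columns are $\star$, the *walls* $a_t,b_t$ for $t\in[k]$, and the *guards* $c_0,\dots,c_{2k}$. The remaining $n-4k-2$ columns are *idle*. Walls bound the region in which $\star$ is a best response, and guards enforce constraints on the walls.

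For $\mathbf x\in\Delta_m$, let $\mathbf z$ be its restriction to the core rows. Let $x_{\rm sig}$ and $x_{\rm pr}$ be its total weights on signal and prize rows. Guard $c_\tau$ is associated with a linear *test* $\ell_\tau$:
$$\ell_0(\mathbf z)=\sum_tz_{p_t}-z_h,\qquad\ell_t(\mathbf z)=z_{q_t}-z_h,\qquad\ell_{k+t}(\mathbf z)=z_e-\eta z_h-z_{p_t}\qquad(t\in[k]).$$
The secret enters only through the linear function
$$\varphi_\theta(\mathbf z)=M(z_e-\eta z_h)-2\sum_t\theta_t^2(z_h-z_{q_t}).$$

### 6.2 The Leader's Payoffs

Each line of the following table describes a column of $u_\theta$.

| Column | Core row $i$ | Signal row $g_\sigma$ | Prize row |
|---|---|---|---|
| $\star$ | $\varphi_\theta(i)$ | $-N^{12}$ | $0$ |
| wall | $0$ | $0$ | $-1$ |
| guard $c_\tau$ | $N^8\ell_\tau(i)+3M$ | $-1$ if $\sigma=\tau$, otherwise $N^8$ | $-N^{10}$ |
| idle | $0$ | $0$ | $0$ |

Every entry of column $\star$ is at most $M$. The matrix $N^4u_\theta$ has integer entries of magnitude at most $N^{16}\le2^B$.

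### 6.3 The Follower's Payoffs

Let $\delta=N^{-9}$. For $\alpha\in[1,N]^k$, define a matrix $G_\alpha$ column by column.

- Column $\star$ is $0$ everywhere, and idle columns are $-2$ everywhere.
- Wall $a_t$ is $\alpha_t$ at $p_t$, $1$ at $q_t$, and $-(1-\eta)$ at $h$. Wall $b_t$ is $1$ at $e$ and $-1$ at $p_t$. We call these the *designated* entries. Every other wall entry is $\delta$.
- Guard $c_\tau$ is $2\delta$ on the core rows and at $g_\tau$. It is $-1$ on the other signal rows and $-\delta/N$ on the prize rows.

To break ties, number the rows and columns arbitrarily and put $\lambda_j=1+j/(2n)\in[1,3/2]$. Let $\beta_i=(i-\frac12)/(mN)$ for a non-prize row and $\beta_i=1-(i-\frac12)/(mN)$ for a prize row. Define
$$F^\alpha(i,j)=\beta_i+\frac{\lambda_jG_\alpha(i,j)}{6mN^2}.$$
The true matrix is $u^F=F^{(1,\dots,1)}$. The key $F_\theta$ is $F^\alpha$ with $\alpha_t=N/\theta_t$.

Within a row of $G_\alpha$, unequal entries of the same sign differ by a factor of at least 2. The multipliers $\lambda_j$ therefore preserve strict comparisons and break all ties. The entry $\alpha_t$ is always the largest in its row. Moreover, row $i$ of $F^\alpha$ lies within $1/(4mN)$ of $\beta_i$, so different rows occupy disjoint intervals.

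Thus all the matrices $F^\alpha$ order the $mn$ outcomes in the same strict way. Each key differs from $u^F$ only at the $k$ entries $(p_t,a_t)$, by at most $\varepsilon$. Also,
$$u^F\in[1-1/N,\,1]\ \text{ on prize rows},\qquad u^F\in[0,\,1/N]\ \text{ on all other rows}.\tag{3}$$

### 6.4 What an Order-Preserving Report Can Open

Fix $F\in\mathcal F_{\rm ord}$ and let $D(i,j)=F(i,j)-F(i,\star)$. For each wall $a$, let $\bar D(\cdot,a)$ agree with $D(\cdot,a)$ on the designated entries and be zero elsewhere. Define a cone of vectors on the core rows:
$$Q=\{\mathbf z\ge0:\bar D(\mathbf z,a)\le0\text{ for every wall }a\}.$$
The ranking fixes the signs of the designated entries. Hence there are positive numbers $y_t,\rho_t,\mu_t$, determined by $F$, such that
$$Q=\{\mathbf z\ge0:\ z_{p_t}/y_t+\rho_tz_{q_t}\le z_h,\ \ \mu_tz_e\le z_{p_t}\ \text{ for all }t\}.\tag{4}$$

The learner chooses these numbers. However, if $Q$ fails a test, the leader obtains more from a guard than she ever could from $\star$.

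**Lemma 6.1.** *If $v(F)\le M$, then $\ell_\tau(\mathbf z)<0$ for every $\tau$ and every nonzero $\mathbf z\in Q$.*

In particular, the tests force $\sum_ty_t<1$. The report must divide a unit budget among $k$ coordinates, and it opens $\theta$ only if the division is almost exactly $\theta/N$.

**Lemma 6.2.** *The construction satisfies (L1) with $w^-=\varepsilon$, and it satisfies (L2).*

Under the key, the guards never pay the leader well. They still outbid $\star$ near the face spanned by the core rows. To make $\star$ a best response profitably, she must move almost all her probability to the prize rows.

**Lemma 6.3.** *The construction satisfies (L3) with $w^+=1-\varepsilon$.*

The proofs are in Appendix C. Together with Proposition 5.5 and the properties of the keys in Section 6.3, they establish Theorem 5.1.

## 7 Constructing a Lock from Bounded Lies

A bound on lies gives lower bounds on payoff differences directly. Here we use the signal rows to obtain the upper bounds we also need. The names of the actions are reused for a new game.

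The core rows are $e,p_1,\dots,p_k,q_1,\dots,q_k$. The walls are $a_1,\dots,a_k$ and $b_0,\dots,b_k$, and each wall $a$ has a signal row $g_a$. All remaining rows are prize rows. Apart from $\star$, all remaining columns are guards. There is at least one prize row and at least one guard.

### 7.1 The Follower's Payoffs

Let $\gamma=N^{-2}$ and $\kappa=N^{-8}$. Define $R$ on core and prize rows as follows, where $s,t\in[k]$.

| Column | $e$ | $p_t$ | $q_t$ | Prize row |
|---|---|---|---|---|
| $a_s$ | $0$ | $0$ | $-\mathbf 1[s=t]$ | $0$ |
| $b_s$ | $1$ | $-\mathbf 1[s=t]$ | $0$ | $0$ |
| $b_0$ | $1$ | $0$ | $0$ | $-\eta$ |
| guard | $-2$ | $1$ | $-2$ | $-2$ |

Let $\beta_i=0$ on core rows and $\beta_i=1-2r$ on prize rows. On these rows, set
$$u^F(i,\star)=\beta_i,\qquad u^F(i,j)=\beta_i+2r+\gamma R(i,j)\quad(j\ne\star).$$
In row $g_a$, set $u^F(g_a,\star)=1/N$ and $u^F(g_a,a)=1/N+2r-\kappa$, and set all other entries to $0$. Since $3/N\le r\le1/2-3/N$, all entries lie in $[0,1]$.

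The key $F_\theta$ is obtained from $u^F$ in three steps.

1. Add $r$ to every entry of column $\star$.
2. On core and prize rows, subtract $r$ from every other entry. Then add $\gamma(1+\eta)N/\theta_t$ at each $(p_t,a_t)$.
3. In row $g_a$, subtract $r$ from the entry of $a$ and add $r$ to the entries of the other walls.

The amount added in the second step is at most $2/N\le2r$, so $F_\theta\in\mathcal F_r$.

### 7.2 The Leader's Payoffs

Put $i(a_t)=p_t$, and put $i(b_t)=e$ for $0\le t\le k$. The columns of $u_\theta$ are as follows.

- Column $\star$ is $M$ at $e$, $0$ at each $p_t$, and $-2\theta_t^2$ at $q_t$. It is $-N^5$ on signal rows and $-N^{-5}$ on prize rows.
- Wall $a$ is $2M$ at $g_a$. It is $-N^{10}$ at $i(a)$ and on prize rows, and $0$ elsewhere.
- Each guard is $-N^{10}$ on prize rows and $2M$ elsewhere.

Again, every entry of column $\star$ is at most $M$. Also, $N^5u_\theta\in\mathcal U_B$.

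**Lemma 7.1.** *The construction satisfies (L1) with $w^-=2r+\varepsilon$, and it satisfies (L2).*

**Lemma 7.2.** *The construction satisfies (L3) with $w^+=1-2r-\varepsilon$.*

The proofs are in Appendix D. With Proposition 5.5, they establish Theorem 5.2.

## 8 Conclusion

The polynomial learnability of a leader's incentives depends on the learner's freedom to submit arbitrary types. Ordinal knowledge of the follower can raise the query complexity to $2^{\Theta(dB)}$, even though a highly profitable manipulation remains admissible.

Our bounds are worst-case statements, and several questions remain open. We do not know whether exponential hardness persists when the leader knows only the follower's *best* response to each pure action. For bounded lies, our construction gives no gap in the follower's utility when $1/4\le r<1/2$, although learning remains hard there. Finally, the keys in Section 7 use the full radius $r$. It would be interesting to know how much the learner gains if his queries may use a somewhat larger radius.

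## A Omitted Proofs in Section 4

### A.1 Proof of Theorem 4.1

Call $(\mathbf x,j)$ *basic* for $F$ if $\mathbf x$ is a vertex of the polytope $\{\mathbf x\in\Delta_m:j\in\mathrm{BR}_F(\mathbf x)\}$. In the affine hull of $\Delta_m$, a vertex is determined by $m-1$ tight constraints. These are chosen from $m$ nonnegativity constraints and $n-1$ best-response constraints. Hence a vertex has at most $d$ positive coordinates, and there are at most $n\binom{m+n-1}{m-1}\le n(m+n)^d$ basic profiles.

The SSEs that use column $j$ form a possibly empty face of this polytope. Querying all basic profiles therefore determines $\mathrm{SSE}(u^L,F)$.

The learner maintains a set $V$ of candidates, initially $\mathcal U_B$. While two members of $V$ have different SSE sets for some $F\in\mathcal F$, he performs a *phase*. He queries all basic profiles of that $F$ and deletes every candidate whose SSE set is wrong. The true matrix is never deleted, so at termination any member of $V$ is a correct output.

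It remains to count phases. Each phase deletes some matrix $U$. Let $S\ne\emptyset$ be the true set of basic SSEs in that phase. Since $S$ is not the set of basic profiles maximizing $U$, there are $s\in S$ and a basic profile $s'$ such that
$$\big(s'\in S\ \text{ and }\ U(s')\ne U(s)\big)\qquad\text{or}\qquad\big(s'\notin S\ \text{ and }\ U(s')\ge U(s)\big).$$
This condition involves at most $2d$ entries of $U$. Every candidate that agrees with $U$ on those entries is deleted in the same phase.

Charge the phase to the list of these positions and values, padded to length $2d$ by repetition. No list is charged twice, and there are at most $(mn2^{B+2})^{2d}$ lists. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 5.4

By the Cauchy–Schwarz inequality and $\sum_ty_t=1$,
$$\|\theta-N\mathbf y\|_1^2\le\sum_t\frac{(\theta_t-Ny_t)^2}{y_t}=\sum_t\frac{\theta_t^2}{y_t}-N^2.$$
Thus any secret satisfying the hypothesis is at $\ell_1$-distance less than 1 from $N\mathbf y$. Distinct secrets are integer vectors with equal sums, so they are at distance at least 2 from each other. ∎

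### B.2 Proof of Proposition 5.5

Take $\mathcal H=\{u_\theta:\theta\in\Theta\}$. These matrices are distinct, because $F_\theta$ opens $\theta$ and no other secret. Part (a) follows from (L3).

Let $u_\emptyset\in\mathcal U_B$ agree with the matrices $u_\theta$ outside $\star$ and equal $-1$ throughout column $\star$. Since $v(F)\ge0$, the oracle for $u_\emptyset$ answers every admissible $F$ with $(S(F),v(F))$. The oracle for $u_\theta$ gives the same answer unless $F$ opens $\theta$.

For (b), fix the learner's random choices and run him against $u_\emptyset$. By (L2), his queries and his output open at most $T+1$ secrets in total. For any other $\theta$, induction on the queries shows that his run against $u_\theta$ is identical. Its output $F$ then has $\mathrm{SSE}(u_\theta,F)=S(F)$, on which $u^F\le w^-$. Averaging over the random choices and using (2) gives (b).

For (c), let $E$ be the event that the output matrix has no SSE using $\star$ for any $F\in\mathcal F$. Against $u_\emptyset$, correctness requires $\Pr[E]\ge2/3$. Against each $u_\theta$, correctness and (L3) require $\Pr[E]\le1/3$. For uniform $\theta$ and the same random choices, the two runs differ with probability at most $T/K$. Hence $T\ge K/3$. ∎

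## C Omitted Proofs in Section 6

Fix $F\in\mathcal F_{\rm ord}$. The matrix $D$ has the same best responses as $F$, and the ranking gives three facts.

- **(O1)** Every non-designated wall entry of $D$ is positive.
- **(O2)** In every core row and in row $g_\tau$, the entry of $c_\tau$ is positive and exceeds every non-designated wall entry of that row.
- **(O3)** Idle columns are negative everywhere, so they are never best responses.

### C.1 Proof of Lemma 6.1

Suppose that $\ell_\tau(\mathbf z)\ge0$ for some nonzero $\mathbf z\in Q$. Scale $\mathbf z$ so that $|\mathbf z|=1$, and let $\mathbf x=(\mathbf z+g_\tau)/2$.

By (O2), for every wall $a$ and every row $i$ in the support of $\mathbf x$,
$$D(i,a)-D(i,c_\tau)<\bar D(i,a).$$
Consequently, $D(\mathbf x,a)-D(\mathbf x,c_\tau)<\bar D(\mathbf z,a)/2\le0$. We also have $D(\mathbf x,c_\tau)>0=D(\mathbf x,\star)$. By (O3), some guard $c_\sigma$ is therefore a best response to $\mathbf x$.

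If $\sigma=\tau$, the leader's payoff at $(\mathbf x,c_\sigma)$ is at least $(3M-1)/2>M$. If $\sigma\ne\tau$, then $\ell_\sigma(\mathbf z)\ge-1$, so her payoff is at least $(-N^8+3M+N^8)/2>M$. In both cases $v(F)>M$. ∎

### C.2 Proof of Lemma 6.2

**Condition (L1).** The best response to $q_1$ is $a_1$, which pays the leader $0$. Hence $S(F)\ne\emptyset$ by compactness, and $v(F)\ge0$.

Consider a profile in $S(F)$. If it uses a wall, then $x_{\rm pr}=0$. If it uses a guard, then $x_{\rm pr}\le2N^8/N^{10}\le1/N$, because a guard pays the leader at most $2N^8$ outside the prize rows. By (3), the follower's true payoff is at most $2/N\le\varepsilon$.

**Condition (L2).** Suppose that $F$ opens some secret. Then $v(F)\le M$, so Lemma 6.1 applies. We use it on two kinds of vectors in the cone (4), whose unlisted coordinates are zero.

- The vector with $z_h=1$ and $z_{p_t}=y_t$ for all $t$ lies in $Q$. Test $\ell_0$ gives $\sum_ty_t<1$.
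- For each $t$, the vector with $z_h=1$ and $z_{q_t}=1/\rho_t$ lies in $Q$. Test $\ell_t$ gives $\rho_t>1$.

Let $\hat{\mathbf y}=\mathbf y/\sum_ty_t$. This probability vector depends only on $F$, and $\hat y_t\ge y_t$.

Now let $\theta$ be any secret opened by $F$, through a feasible profile $(\mathbf x,\star)$ with core part $\mathbf z$. Every wall has $D(\mathbf x,a)\le0$. By (O1), this implies both $\mathbf z\in Q$ and $\mathbf z\ne0$. Moreover, $\varphi_\theta(\mathbf z)\ge u_\theta(\mathbf x,\star)\ge0$.

Put $\zeta=z_e-\eta z_h$. Test $\ell_t$ gives $z_h-z_{q_t}>0$ for every $t$, so $\varphi_\theta(\mathbf z)\ge0$ forces $\zeta>0$. Using $\rho_t>1$, then (4), and then test $\ell_{k+t}$, we obtain
$$z_h-z_{q_t}\ \ge\ z_h-\rho_tz_{q_t}\ \ge\ z_{p_t}/y_t\ \ge\ \zeta/\hat y_t.$$
Therefore
$$0\le\varphi_\theta(\mathbf z)\le\zeta\Big(M-2\sum_t\theta_t^2/\hat y_t\Big).$$
It follows that $\sum_t\theta_t^2/\hat y_t\le N^2+\frac12$. By Lemma 5.4, at most one secret has this property. ∎

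### C.3 Proof of Lemma 6.3

Write $G=G_\alpha$ with $\alpha_t=N/\theta_t$. The best responses under $F_\theta$ are the maximizers of $\lambda_jG(\mathbf x,j)$.

**Step 1: The leader can obtain a positive payoff from $\star$.** Consider the nonnegative core vector
$$z_h=1,\qquad z_{p_t}=\frac1{2N},\qquad z_e=\frac1{2N}-\eta,\qquad z_{q_t}=1-2\eta-\frac1{2\theta_t}.$$
It has $|\mathbf z|\le k+2\le N$. Add weight $3N|\mathbf z|$ on a prize row, so that the total weight is at most $4N^2$.

Evaluate $G$ at this vector. The designated entries of each wall contribute exactly $-\eta$, so each wall has value at most $-\eta+4N^2\delta<0$. Each guard has value $2\delta|\mathbf z|-3\delta|\mathbf z|<0$. Thus $\star$ is the best response after normalization. The leader's payoff is a positive multiple of
$$\varphi_\theta(\mathbf z)=\frac M{2N}-N-2\eta M-4\eta\sum_t\theta_t^2\ \ge\ \frac1{2N}-\frac{8N^2+2}{N^4}\ >\ 0.$$

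**Step 2: No other feasible profile has positive payoff.** This is immediate for walls and idle columns. Suppose that guard $c_\tau$ is a best response to $\mathbf x$. Put
$$\omega=|\mathbf z|+x_{g_\tau},\qquad\omega'=x_{\rm sig}-x_{g_\tau},\qquad\xi=3\delta\omega.$$
Comparison with $\star$ gives $2\delta\omega-\omega'-\delta x_{\rm pr}/N\ge0$. Hence $\omega>0$ and $\omega'\le2\delta\omega$.

The guard's scaled value $\lambda_{c_\tau}G(\mathbf x,c_\tau)$ is at most $\xi$. Every wall therefore has $G(\mathbf x,a)\le\xi$. Dropping the non-designated entries, which are positive, gives
$$\frac N{\theta_t}z_{p_t}+z_{q_t}\le(1-\eta)z_h+\xi,\qquad z_e\le z_{p_t}+\xi\qquad(t\in[k]).$$
Since $\sum_t\theta_t=N$, the sum $\sum_tz_{p_t}$ and each $z_{q_t}$ are at most $(1-\eta)z_h+\xi$. It follows, whichever test $\ell_\tau$ is, that
$$\ell_\tau(\mathbf z)\le\xi-\eta z_h,\qquad\text{and also}\qquad|\mathbf z|\le(k+3)(z_h+\xi)\le N(z_h+\xi).$$
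Together these give $\ell_\tau(\mathbf z)\le2\xi-|\mathbf z|/N^5$. Using $N^3\ge3M+1$, we conclude that
$$\begin{aligned}
u_\theta(\mathbf x,c_\tau)&\le N^8\big(2\xi-|\mathbf z|/N^5\big)+3M|\mathbf z|-x_{g_\tau}+N^8\omega'\\
&\le8N^8\delta\omega-\omega=(8/N-1)\,\omega<0.
\end{aligned}$$

**Step 3: Every equilibrium is concentrated on prize rows.** By Steps 1 and 2, every SSE has the form $(\mathbf x,\star)$ and pays the leader a positive amount. Thus $N^{12}x_{\rm sig}\le M|\mathbf z|$, which gives $x_{\rm sig}\le\delta|\mathbf z|$.

Since $G(\mathbf x,c_0)\le0$, we also have $2\delta|\mathbf z|\le x_{\rm sig}+\delta x_{\rm pr}/N$. Hence $|\mathbf z|\le1/N$ and $x_{\rm pr}\ge1-2/N$. By (3),
$$u^F(\mathbf x,\star)\ge(1-2/N)(1-1/N)\ge1-\varepsilon.\qquad∎$$

## D Omitted Proofs in Section 7

Fix $F\in\mathcal F_r$ and let $D(i,j)=F(i,j)-F(i,\star)$. For $j\ne\star$, admissibility gives
$$\begin{aligned}
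&D(i,j)\ge\gamma R(i,j)&&\text{on core and prize rows},\\
&D(i,j)\ge-1&&\text{on signal rows},\\
&D(g_a,a)\ge-\kappa&&\text{for every wall }a.
\end{aligned}\tag{5}$$
Put $\alpha_t=D(p_t,a_t)/\gamma$. For $\mathbf x\in\Delta_m$, put $\xi=N^2x_{\rm sig}$. If $\star\in\mathrm{BR}_F(\mathbf x)$, then comparison with $a_t$, $b_t$, and $b_0$ gives, respectively,
$$\alpha_tx_{p_t}\le x_{q_t}+\xi,\qquad x_e\le x_{p_t}+\xi,\qquad x_e\le\eta x_{\rm pr}+\xi.\tag{6}$$

### D.1 Proof of Lemma 7.1

**Condition (L1).** By (5), $D(q_1,b_0)\ge0$. Hence some column other than $\star$ is a best response to $q_1$. All such columns pay the leader at least $0$ in that row, so $S(F)\ne\emptyset$ and $v(F)\ge0$.

Every profile in $S(F)$ then has $x_{\rm pr}\le2M/N^{10}\le1/N$. Outside the prize rows, $u^F\le2r+1/N$. Thus $u^F\le2r+2/N\le2r+\varepsilon$ on $S(F)$.

**Condition (L2).** Suppose that $F$ opens some secret, so that $v(F)\le M$. We first claim that
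$$D(p_t,a)<\gamma\eta\qquad\text{for every }t\text{ and every wall }a\ne a_t.\tag{7}$$
If this fails for $t$ and $a$, take $\mathbf x=(1-\gamma)g_a+\gamma p_t$. By (5), $D(\mathbf x,a)\ge-\kappa+\gamma^2\eta=0$. For each $j\notin\{a,\star\}$, admissibility gives
$$F(\mathbf x,a)-F(\mathbf x,j)\ge(1-\gamma)(1/N-\kappa)-2\gamma>0.$$
So $(\mathbf x,a)$ is feasible. It pays the leader $2M(1-\gamma)>M$, a contradiction. This proves (7).

No guard can be a best response to a mixture of $p_1,\dots,p_k$, since it would pay the leader $2M$. By (5), every guard has $D\ge\gamma$ on these rows. Considering the pure row $p_t$ and using (7), we get $\alpha_t>1$.

Let $H=\sum_t1/\alpha_t$ and $y_t=1/(H\alpha_t)$. Then $\mathbf y\in\Delta_k$ depends only on $F$. At the mixture that puts weight $y_t$ on $p_t$, every wall has $D\le\gamma(1/H+\eta)$ by (7). Some wall must beat the guards there, so $1/H>1-\eta$. Equivalently,
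$$\alpha_t>(1-\eta)/y_t\qquad(t\in[k]).\tag{8}$$

Now let $\theta$ be any secret opened by $F$, through a feasible profile $(\mathbf x,\star)$. Then
$$0\le Mx_e-2\sum_t\theta_t^2x_{q_t}-N^3\xi-N^{-5}x_{\rm pr}.\tag{9}$$
Put $\zeta=x_e-\xi$, and suppose that $\zeta\le0$. Since $M<N^3$, inequality (9) forces $\xi=x_{\rm pr}=0$ and $x_{q_t}=0$ for all $t$. Then (6) gives $x_e=0$ and $x_{p_t}=0$ for all $t$, which is impossible. Hence $\zeta>0$.

By (6), $x_{q_t}\ge\alpha_t\zeta-\xi$. Substituting into (9) and using $M+2N^2\le N^3$ gives
$$0\le\zeta\Big(M-2\sum_t\theta_t^2\alpha_t\Big).$$
With (8), this yields
$$\sum_t\theta_t^2/y_t<\frac{N^2+1/2}{1-\eta}<N^2+1.$$
By Lemma 5.4, at most one secret has this property. ∎

### D.2 Proof of Lemma 7.2

Take $F=F_\theta$, so that $\alpha_t=(1+\eta)N/\theta_t$. On core and prize rows, $D=\gamma R$ outside column $\star$, except that $D(p_t,a_t)=\gamma\alpha_t$. In row $g_a$, the entry of $D$ is $-\kappa$ for $a$, $-1/N$ for every other wall, and $-1/N-r$ for every guard.

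**Other columns give the leader nothing.** The mixture that puts probability $\theta_t/N$ on $a_t$ strictly beats every guard in every row. In particular, at $p_t$ it has value $\gamma(1+\eta)>\gamma$. So guards are never best responses.

The only positive entry of $D(\cdot,a)$ for a wall $a$ is in row $i(a)$, and it is at most $2/N$. If $a$ is a best response to $\mathbf x$, then $D(\mathbf x,a)\ge0$, so $x_{g_a}\le2N^7x_{i(a)}$. Hence
$$u_\theta(\mathbf x,a)\le(4MN^7-N^{10})\,x_{i(a)}\le0.$$

**Column $\star$ gives her a positive payoff.** Put weight $1$ on $e$ and on each $p_t$, weight $\alpha_t$ on each $q_t$, and weight $N^4$ on a prize row. Every wall has $D=0$ at this vector, so $\star$ is a best response after normalization. Before normalization, the leader's payoff is
$$M-2(1+\eta)N^2-1/N=1-2/N^2-1/N>0.$$

**Every equilibrium is concentrated on prize rows.** Every SSE is now of the form $(\mathbf x,\star)$ with positive leader payoff. This implies
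$$2\sum_tx_{q_t}+N^5x_{\rm sig}\le Mx_e,$$
and hence $\xi\le Mx_e/N^3\le x_e/2$. The last inequality of (6) gives $x_e\le2\eta$. The first gives $x_{p_t}\le x_{q_t}+\xi$. Therefore
$$1-x_{\rm pr}\le x_e+2\sum_tx_{q_t}+x_{\rm sig}+k\xi\le(1+M+k)\,x_e\le6/N^2\le1/N.$$
Since $u^F\ge0$ everywhere and $u^F(\cdot,\star)=1-2r$ on prize rows,
$$u^F(\mathbf x,\star)\ge(1-1/N)(1-2r)\ge1-2r-\varepsilon.\qquad∎$$
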